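# NDCG-Consistency of Softmax Approximations at Finite Embedding Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax (**SM**), Sampled Softmax (**SSM**) and the quadratic **RG** losses of Pu et al. (2025) are all Bayes-consistent for **NDCG**. This guarantee concerns unrestricted score matrices, whereas the models trained in practice have an embedding dimension $K$ far below the number $N$ of objects. We determine how much dimension each loss needs when nothing is assumed about the data. For matrix factorization with object offsets and weight decay, trained by **SSM** with $n$ uniform negatives, the worst-case **NDCG** regret for $K\le cN$ is
$$\min\Big\{1,\ \frac{1+N/n}{\sqrt K}\Big\}$$
up to logarithmic factors. The upper bound holds at every second-order stationary point, and the lower bound holds at every global minimizer. Small regret therefore requires dimension $\widetilde\Theta(\min\{N,(1+N/n)^2\})$. Full **SM** needs $\Theta(\log N)$ dimensions and the **RG** losses need $\Theta(N)$. **SSM** improves on linear dimension only once it uses about $\sqrt N$ negatives.

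## 1 Introduction

Retrieval and recommendation models score a context against $N$ objects through inner products of $K$-dimensional embeddings. The **SM** loss evaluates all $N$ scores for each example, so it is usually approximated. Sampling methods keep $n$ random negatives. Non-sampling methods use a quadratic loss that can be minimized by alternating least squares. Pu et al. (2025) linked the two approaches through Taylor expansion and showed that the resulting **RG** losses retain the Bayes-consistency of **SM**.

Two questions remain. *First*, Bayes-consistency says little about a model that cannot represent the optimal scores, and this is the usual situation when $K\ll N$. Does even the exact **SM** loss rank well in that regime, particularly at a local minimum? *Second*, Bayes-consistency holds equally for **SM**, for its Taylor expansion and for **SSM** with a single negative. What is lost by approximating, and how does the loss depend on $n$?

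We answer both questions through the *consistency dimension*. This is the least $K$ at which minimizing the loss gives small **NDCG** regret on every distribution.

**Table 1.** Consistency dimension for a fixed cutoff and a fixed small regret.

| Loss | Dimension |
|---|---|
| **SM** | $\Theta(\log N)$ |
| **SSM**, $\sqrt{N/\log N}\le n\le N$ | $\widetilde\Theta\big((N/n)^2\big)$ |
| **SSM**, $n\le\sqrt{N/\log N}$ | $\Theta(N)$ |
| **RG**$^2$ and **RG**$^\times$ | $\Theta(N)$ |

Our contributions are the following.

- We bound the regret of every second-order stationary point of **SM** and **SSM**, with no assumption of low rank, sparsity or margin. The bound extends to finite samples.
- We prove a lower bound for global minimizers that matches it within a factor $O(\log N)$, for every $n$ and every $K\le cN$.
- We show that logarithmic dimension is necessary for **SM**, and that linear dimension is necessary for the **RG** losses.

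Section 2 reviews related works and Section 3 fixes the setting. Section 4 states the results, and Section 5 concludes. The proofs are in Appendix A.

## 2 Related Works

### 2.1 Consistency

Cossock and Zhang (2006) bounded **DCG** regret by a Euclidean estimation error, and Ravikumar et al. (2011) characterized **NDCG**-consistent surrogates. Our Lemma 8 adapts the first argument, with the loss gradient in place of the estimation error. The $\mathcal H$-consistency bounds of Awasthi et al. (2022) allow restricted classes, but contain minimizability gaps that must be controlled separately.

### 2.2 Sampling and Non-sampling Losses

Ma and Collins (2018) proved that **SSM**, viewed as ranking-based noise contrastive estimation, is consistent for every $n\ge1$ if the model contains the true distribution. Blanc and Rendle (2018) and Rawat et al. (2019) studied the bias of sampled gradients. Pu, Lian and Chen (2026) compared the bias and variance of several approximations. For a fixed misspecified model, Dai et al. (2026) showed under regularity conditions that the optimizer approaches the **SM** optimizer at rate $O(1/n)$. These results do not determine how ranking regret depends on $N$, $n$ and $K$ jointly.

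### 2.3 Low-dimensional Models

A low-rank softmax cannot express general conditional distributions (Yang et al., 2018). It can express every top-$k$ set in dimension $O(k)$ (Alon et al., 1985). Zucchet et al. (2026) obtain the corresponding threshold for sparse distributions, and Bangachev et al. (2026) determine the dimension needed for the optimal margin. These theorems describe which embeddings exist. We study which embeddings a loss selects.

Zhu et al. (2021) proved that factorized cross-entropy has no spurious local minima when $K>N$. At small rank, Mei et al. (2017) showed that local optima of certain factorized semidefinite programs are nearly optimal. We borrow their idea of averaging the second-order condition over the embedding coordinates. Błasiok et al. (2024) used a related principle to derive multicalibration from loss minimization.

## 3 Preliminaries

### 3.1 Ranking Framework

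Let $\mathcal D$ be a distribution on $X\times Y$, with $|X|=M$ and $|Y|=N\ge2$. Write $\mu_x>0$ for the probability of context $x$, $p_x$ for its conditional distribution on objects, and $\nu=\sum_x\mu_xp_x$. Each draw has one relevant object, so **NDCG** and **DCG** coincide.

Fix a cutoff $k\le N$. Put $d_r=1/\log_2(1+r)$ for $r\le k$ and $d_r=0$ otherwise. Then $\|d\|\le\sqrt k$ and $d_1-d_2\ge1/3$. Given score vectors $o^{(x)}$, let $\pi_x(y)$ be the rank of $y$, with ties broken uniformly at random. The regret is
$$\operatorname{Reg}=\sum_x\mu_x\Big(\max_\pi\sum_yp_{xy}d_{\pi(y)}-\mathbb E\sum_yp_{xy}d_{\pi_x(y)}\Big).$$

### 3.2 Loss Functions

Let $y_0\sim p$, and let $y_1,\dots,y_n$ be independent uniform objects. The **SSM** and **SM** losses are
$$L_n(o,p)=\mathbb E\Big[\log\sum_{i=0}^ne^{o_{y_i}}-o_{y_0}\Big],\qquad L_\infty(o,p)=\log\sum_ye^{o_y}-\langle p,o\rangle .$$
Both are convex in $o$. Throughout,
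$$s=1+2N/n,$$
with $s=1$ for $n=\infty$. The **RG**$^2$ loss is $-\langle p,o\rangle+\|o+\mathbf 1\|^2/(2N)$. The **RG**$^\times$ loss subtracts $(\mathbf 1^\top o)^2/(2N^2)$ from it.

### 3.3 Matrix Factorization

The scores are $o^{(x)}_y=\langle P_x,Q_y\rangle+b_y$, with $P_x,Q_y\in\mathbb R^K$. Applying weight decay to the two embeddings of each observed pair gives the frequency-weighted objective (cf. Salakhutdinov and Srebro, 2010)
$$F(P,Q,b)=\sum_x\mu_xL_n(o^{(x)},p_x)+\frac\lambda2\Big(\sum_x\mu_x\|P_x\|^2+\sum_y\nu_y\|Q_y\|^2\Big).\tag{1}$$
An object with $\nu_y=0$ is *inactive*. It receives its optimal offset $b_y=-\infty$ and is ranked last. It can still be drawn as a negative, but score vectors and gradients are indexed by active objects only.

For $\lambda>0$ a minimizer exists, because sublevel sets are compact once we normalize $\max_yb_y=0$. A *second-order stationary point* has zero gradient and positive semidefinite Hessian. Every local minimum is such a point.

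Define the worst-case regret and the consistency dimension by
$$\mathcal R(N,n,K)=\inf_{\lambda\ge0}\ \sup_{\mathcal D}\ \sup_{(P,Q,b)\in\arg\min F}\operatorname{Reg},\qquad K_\varepsilon=\min\{K\ge1:\mathcal R(N,n,K)\le\varepsilon\}.$$
The supremum allows any finite $M$. For the **RG** losses, replace $L_n$ in (1) and keep all offsets finite.

The model always contains a solution of zero regret when $K\ge2k$. Number the objects $1,\dots,N$ and take $Q_y=(y,y^2,\dots,y^{2k})$. The polynomial $-\prod_{r\le k}(y-y_r)^2$, plus a small interpolating polynomial, then realizes any ordered list $y_1,\dots,y_k$. In this range, all regret is caused by the training objective.

## 4 Theoretical Results

### 4.1 Regret of Stationary Points

**Theorem 1.** *Let $1\le n\le\infty$, $K\le N$ and $\lambda=\sqrt{\log(1+32N/K)/K}$. For every $\mathcal D$, every second-order stationary point of (1) satisfies*
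$$\operatorname{Reg}\le12\,\|d\|\,\Big(1+\frac{2N}n\Big)\sqrt{\frac{\log(1+32N/K)}K}.$$
*If instead $K\ge N$ and $\lambda>0$ is arbitrary, every such point satisfies $\operatorname{Reg}\le2\|d\|s\lambda$.*

The theorem does not require the model to fit the distributions $p_x$. Stationarity bounds the total squared norm of the embeddings, so one of the $K$ coordinates is lightly used. A large ranking error would give a direction of negative curvature in that coordinate. The factor $s$ appears because **SSM** compares two given objects with probability only about $1/s$.

### 4.2 A Matching Lower Bound

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $1\le n\le\infty$, $1\le K\le cN$ and $\lambda\ge0$, there is a distribution with $M\le N$ on which (1) attains its minimum and every global minimizer satisfies, for every cutoff,*
$$\operatorname{Reg}\ge c\min\Big\{1,\ \frac{1+2N/n}{\sqrt{K\log(2K)}}\Big\}.$$

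In the construction, contexts and objects come in pairs. The two contexts of a pair share their two favorite objects but prefer them in opposite orders. The remaining probability mass follows a pattern that occupies all $K$ dimensions.

Separating the pairs by a score gap $t$ gains at most order $t/s$ in loss. We show that it also costs order $t/\sqrt{K\log 2K}$, by disturbing the background pattern. When the cost dominates, every minimizer ranks the two contexts identically.

**Remark.** Let $N$ be even and $C\log^3N\le K\le cN$. For $0\le\lambda\le c\min\{1/s,(K\log N)^{-1/2}\}$, the construction can make all objects equally popular, with $\log N$ replacing $\log 2K$ in the bound. It then covers popularity-based negative sampling too. In the same range, the proof applies to the model without offsets and with the unweighted penalty $\frac\lambda{2N}(\|P\|_F^2+\|Q\|_F^2)$.

### 4.3 Softmax and Its Taylor Expansion

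For **SM**, the logarithm in Theorem 1 cannot be removed.

**Theorem 3.** *Let $n=\infty$ and let $N$ be even. There is one distribution on which, for every $\lambda\ge0$ and every $K$ with $K+1\le\frac1{12}\log(N/16)$, the minimum of (1) is attained and every global minimizer has $\operatorname{Reg}\ge1/200$.*

Odd $N$ is covered by adding an inactive object. The quadratic approximation needs exponentially more dimensions.

**Proposition 4.** *For every $K<N$ there is one distribution on which, for every $\lambda\ge0$, every global minimizer of the **RG**$^2$ or **RG**$^\times$ objective has $\operatorname{Reg}\ge1-k(K+2)/N$.*

### 4.4 Dimension and Complexity Analysis

**Corollary 5.** *Fix $k$ and a sufficiently small $\varepsilon>0$. Then $K_\varepsilon=\Theta(\log N)$ for **SM** and $K_\varepsilon=\Theta(N)$ for the **RG** losses. For **SSM**, with constants depending only on $k$ and $\varepsilon$,*
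$$c\min\Big\{N,\frac{s^2}{\log 2s}\Big\}\le K_\varepsilon\le C\min\Big\{N,\ s^2\log\Big(2+\frac N{s^2}\Big)\Big\}.$$

This follows by solving the preceding bounds for $K$. For the **RG** upper bound, take $K=N$ and $\lambda=0$, so that the minimizing scores are $Np_x$ up to a shift.

With $n=N^a$ and $0\le a\le1$, the corollary gives
$$K_\varepsilon=N^{\min\{1,\,2-2a\}+o(1)}.$$
Sublinear dimension suffices when $n/\sqrt N\to\infty$, and it does not suffice when $n\le\sqrt{N/\log N}$.

Scoring the negatives of one example takes order $nK$ operations. The lower bound gives $nK_\varepsilon=\Omega(N)$ for every $n$, while **SM** uses $NK_\varepsilon=O(N\log N)$ operations. At a fixed worst-case regret, uniform sampling therefore saves at most a logarithmic factor per example.

### 4.5 Generalization Analysis

**Corollary 6.** *Form (1) from the empirical distribution of an i.i.d. sample $D$, with $K\le N$ and $\lambda$ as in Theorem 1. Rank unseen contexts arbitrarily. Any choice of second-order stationary point has population regret*
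$$\mathbb E\operatorname{Reg}\le\|d\|\Big(12s\sqrt{\frac{\log(1+32N/K)}K}+2\sqrt{\frac M{|D|}}\Big).$$

The statistical term depends on neither $N$ nor $K$.

## 5 Conclusion

Losses with the same Bayes-optimal rankings can need very different embedding dimensions. **SM** needs logarithmic dimension, its quadratic expansion needs linear dimension, and **SSM** interpolates between them as $(N/n)^2$.

These are worst-case statements, and they are compatible with the good benchmark performance of **RG**. A factor $O(\log N)$ remains between Theorems 1 and 2, and Theorem 1 uses the object offsets. The distribution in Theorem 2 depends on $\lambda$, so that theorem does not cover choosing $\lambda$ after seeing the data, although Theorem 3 and Proposition 4 do. Samplers that adapt to the current model are outside our analysis.

## Appendix A. Proofs

We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to absolute constants, and $e_y$ for a standard basis vector.

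### A.1 The Gradient of Sampled Softmax

Fix a score vector $o$. Put $w_y=e^{o_y}$, $Z=\sum_yw_y$ and $q=w/Z$. Let $S_m$ be the sum of $w$ over $m$ independent uniform objects, and define
$$\kappa_{yj}=\frac nN\,\mathbb E\frac1{w_y+w_j+S_{n-1}},\qquad h_y=\sum_j\kappa_{yj}w_j=\mathbb E\frac{S_n}{w_y+S_n}.$$
For $n=\infty$, set $\kappa_{yj}=1/Z$ and $h_y=1$. Let $g=\nabla_oL_n(o,p)$. Differentiating separately in the positive and negative positions gives
$$g_y=w_y\sum_j\kappa_{yj}p_j-p_yh_y=\sum_j\kappa_{yj}(p_jw_y-p_yw_j).\tag{2}$$
In particular $\sum_yg_y=0$. For a sampled tuple $(y_0,\dots,y_n)$, write $a_i=w_{y_i}/\sum_lw_{y_l}$.

**Lemma 7.** *We have*
$$\kappa_{yj}\ge\frac1{(N/n)(w_y+w_j)+Z},\qquad\frac1s\le h_y\le\frac{3Z}{sw_y}.$$

*Proof.* The case $n=\infty$ is immediate. Otherwise, the first bound is Jensen's inequality. Keeping only $j=y$ in the sum defining $h_y$, and then using its expression as an expectation, gives
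$$h_y\ge\frac nN\,\mathbb E\frac{w_y}{2w_y+S_{n-1}},\qquad h_y\ge\mathbb E\frac{S_{n-1}}{2w_y+S_{n-1}}.$$
Adding $2N/n$ times the first inequality to the second yields $sh_y\ge1$. Finally, $h_y\le\min\{1,nZ/(Nw_y)\}$ and $\min\{1,n/N\}\le3/s$. ∎

**Lemma 8.** *For any scores, $\operatorname{Reg}\le\sqrt2\,s\|d\|\sum_x\mu_x\|g_x\|$, where $g_x$ is the gradient (2) in context $x$.*

*Proof.* Fix a context. As $w_y$ increases across objects, $w_y\kappa_{yj}$ does not decrease and $h_y$ does not increase. Hence, if $o_y\ge o_{y'}$ and $p_y\le p_{y'}$,
$$g_y-g_{y'}\ge p_{y'}h_{y'}-p_yh_y\ge(p_{y'}-p_y)/s.$$

Let $T_r$ and $T_r^*$ be the top-$r$ sets of the model ranking $\pi$ and of a ranking $\pi^*$ sorted by $p$. We may assume that both list the inactive objects last and in the same order. Matching $T_r\setminus T_r^*$ with $T_r^*\setminus T_r$ gives
$$p(T_r^*)-p(T_r)\le s\big(g(T_r)-g(T_r^*)\big).$$
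Multiply by $d_r-d_{r+1}$ and sum over $r$. The regret in this context is at most
$$s\sum_y(d_{\pi(y)}-d_{\pi^*(y)})g_y\le\sqrt2\,s\|d\|\|g\|.\qquad∎$$

**Lemma 9.** *For every $\tau>0$, $-\langle g,o\rangle\le\log(1+N\tau)+\|g\|/\sqrt\tau$.*

*Proof.* On active objects, put $w'_y=\max\{p_y,\tau\}$ and $o'=\log w'$. By convexity,
$$-\langle g,o\rangle\le L_n(o',p)-L_n(o,p)-\langle g,o'\rangle .$$
Since $\log^2u\le u$ for $u\ge1$, we have $\|o'-(\log\tau)\mathbf 1\|^2\le1/\tau$. As $g\perp\mathbf 1$, the last term is at most $\|g\|/\sqrt\tau$.

For the loss difference we use the exchangeability argument familiar from InfoNCE bounds (Poole et al., 2019). Let $\mathbb E_u$ denote expectation with all $n+1$ objects uniform. Jensen's inequality and $p\le w'$ give
$$L_n(o',p)-L_n(o,p)=\mathbb E\log\frac{a_0}{a_0'}\le\log\Big(N\,\mathbb E_u\Big[a_0\sum_iw'_{y_i}\Big]\Big)=\log\sum_yw'_y .$$
In the last step, exchangeability replaces $a_0$ by $1/(n+1)$, and tuples with no active object contribute zero. For $n=\infty$, the difference is at most $\operatorname{KL}(p\,\|\,w'/\sum_y w'_y)\le\log\sum_yw'_y$. In both cases $\sum_yw'_y\le1+N\tau$. ∎

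### A.2 Proofs of Theorem 1 and Corollary 6

*Proof of Theorem 1.* Put
$$\gamma=\sum_x\mu_x\|g_x\|,\qquad R=\sum_x\mu_x\|P_x\|^2+\sum_y\nu_y\|Q_y\|^2 .$$
Stationarity in $b$ gives $\sum_x\mu_xg_x=0$. Stationarity under scaling $(P,Q)$ then gives $\lambda R=-2\sum_x\mu_x\langle g_x,o^{(x)}\rangle$. By Lemma 9,
$$R\le\frac2\lambda\Big(\log(1+N\tau)+\frac\gamma{\sqrt\tau}\Big).\tag{3}$$

The vector $m_x=p_x+g_x$ has entries $\mathbb E\sum_ia_i\mathbb 1\{y_i=y\}$, or $q_y$ when $n=\infty$. It is therefore a probability vector, and $\sum_x\mu_xm_x=\nu$. The Hessian of log-sum-exp is a covariance matrix, so
$$\nabla^2L_n(o^{(x)},p_x)\preceq\operatorname{diag}(m_x).$$

Khintchine's inequality states that $\mathbb E|\langle g,v\rangle|\ge\|g\|/\sqrt2$ for a uniform sign vector $v$ (Szarek, 1976). Hence there are signs $u_x$ and $v_y$ with
$$\sum_x\mu_xu_x\langle g_x,v\rangle\le-\gamma/\sqrt2 .$$
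Fix a coordinate $\ell$. Add $tu_x$ to each $P_{x\ell}$ and $tv_y$ to each $Q_{y\ell}$. The scores change by $t(u_xQ_{y\ell}+v_yP_{x\ell})+t^2u_xv_y$. The second derivative of $F$ at $t=0$ is nonnegative, so
$$0\le2\sum_y\nu_yQ_{y\ell}^2+2\sum_x\mu_xP_{x\ell}^2-\sqrt2\,\gamma+2\lambda.\tag{4}$$
Averaging over $\ell$ gives $\gamma/\sqrt2\le\lambda+R/K$. Insert (3) with $\tau=32/(\lambda K)^2$ and move the term containing $\gamma$ to the left:
$$\frac\gamma{2\sqrt2}\le\lambda+\frac2{\lambda K}\log\Big(1+\frac{32N}{\lambda^2K^2}\Big).$$
Our choice of $\lambda$ has $\lambda^2K=\log(1+32N/K)\ge1$, so the right side is at most $3\lambda$. Lemma 8 gives the first claim.

Now let $K\ge N$. Stationarity gives $\lambda P_x=-Q^\top g_x$ and $\lambda\nu_yQ_y=-\sum_x\mu_xg_{xy}P_x$. Summing the second identity over $y$ shows that $\sum_y\nu_yQ_y=0$, so $\operatorname{rank}Q<K$. A unit vector $z$ with $Qz=0$ also has $Pz=0$, by the first identity. Using the direction $z$ in place of coordinate $\ell$ in (4) gives $\gamma\le\sqrt2\lambda$. Apply Lemma 8. ∎

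*Proof of Corollary 6.* Let $\mathcal D_x$ and $\hat{\mathcal D}_x$ be row $x$ of the true and empirical joint probability matrices. For every ranking rule, the true and empirical **NDCG** differ by at most $\|d\|\sum_x\|\hat{\mathcal D}_x-\mathcal D_x\|$. Since $\mathbb E\|\hat{\mathcal D}_x-\mathcal D_x\|^2\le\mu_x/|D|$, this has expectation at most $\|d\|\sqrt{M/|D|}$. Use this estimate for the learned and the optimal rules, and apply Theorem 1 to the empirical distribution. ∎

### A.3 Three Lemmas for the Lower Bound

The loss grows only linearly far from its minimum, so we measure distances with the Huber function
$$\psi(t)=t^2\ \ (|t|\le1),\qquad\psi(t)=2|t|-1\ \ (|t|>1).$$
It is convex and even, and $\psi(t+t')\le2\psi(t)+2\psi(t')$. Put $\omega_{yj}=\kappa_{yj}w_yw_j$.

**Lemma 10.** *If $p\ge q/4$ entrywise, then for every vector $\Delta$,*
$$L_n(o+\Delta,p)-L_n(o,p)-\langle g,\Delta\rangle\gtrsim\frac1Z\sum_{y,j}\omega_{yj}\,\psi(\Delta_y-\Delta_j).$$

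*Proof.* Let $\xi$ be a bounded random variable with mean zero. From $e^t-1-t\ge\psi(t)/3$ we get
$$\log\mathbb Ee^\xi\ge\log(1+\mathbb E\psi(\xi)/3).$$
From $\mathbb Ee^{\xi_+}\le1+\mathbb Ee^\xi\le2\mathbb Ee^\xi$ and Jensen's inequality we get
$$\log\mathbb Ee^\xi\ge\tfrac12\mathbb E|\xi|-\log2\ge\tfrac14\mathbb E\psi(\xi)-\log2 .$$
Together these imply $\log\mathbb Ee^\xi\gtrsim\mathbb E\psi(\xi)\ge\frac14\mathbb E\psi(\xi-\xi')$, where $\xi'$ is an independent copy. This proves the case $n=\infty$.

For finite $n$, the left side of the lemma equals
$$\mathbb E\Big[\log\sum_ia_ie^{\Delta_{y_i}}-\sum_ia_i\Delta_{y_i}\Big]\gtrsim\mathbb Ef,\qquad f=\sum_{i\ne l}a_ia_l\,\psi(\Delta_{y_i}-\Delta_{y_l}).$$
Replacing $y_0\sim p$ by $y_0\sim q$ loses at most a factor of four. Since $f$ is symmetric in the tuple,
$$\mathbb E_{y_0\sim q}f=\frac N{Z(n+1)}\mathbb E_u\Big[f\sum_iw_{y_i}\Big]=\frac1Z\sum_{y,j}\omega_{yj}\psi(\Delta_y-\Delta_j).$$
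The last equality sums the equal contributions of the $n(n+1)$ ordered pairs $(i,l)$. ∎

The next lemma supplies the background pattern. Property (iii) is the spreading property of random subspaces, which goes back to Kashin (1977).

**Lemma 11.** *There are absolute constants $\eta,C,K_0>0$ with the following property. Let $K_0\le K\le\eta J$, $\log^3J\le K$ and $\sigma=(K\log J)^{-1/2}$. Then there is a symmetric $J\times J$ matrix $A$ such that:*

*(i) $A\mathbf 1=0$, $A$ has rank $K$, and its nonzero eigenvalues are $\pm\sigma J$.*

*(ii) $|A_{ii}-\log J|\le C$, and $|A_{ij}|\le C$ for $i\ne j$.*

*(iii) Every vector in the range of $A$ keeps at least half its norm when at most $\eta J$ coordinates are deleted.*

*Proof.* Since $\sigma^{-1}\log J\le K$, there are signs $\xi_1,\dots,\xi_K$ whose sum is within $2$ of $\sigma^{-1}\log J$. Let $f_1,\dots,f_K$ be a uniformly random orthonormal family in $\mathbf 1^\perp$, and put $A=\sigma J\sum_\ell\xi_\ell f_\ell f_\ell^\top$. This gives (i).

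For a fixed unit vector $v\perp\mathbf 1$, the number $v^\top Av$ is distributed as
$$\sigma J\,\frac{\sum_{\ell\le K}\xi_\ell G_\ell^2}{\sum_{\ell\le J-1}G_\ell^2},$$
with independent standard Gaussians $G_\ell$. By Bernstein's inequality, a signed sum of $m$ such squares deviates from its mean by more than $t$ with probability at most $2e^{-c\min\{t^2/m,t\}}$. So with probability at least $1-J^{-3}$, the numerator is $\sigma^{-1}(\log J+O(1))$ and the denominator is $J+O(\sqrt{J\log J})$. Then $v^\top Av=\log J+O(1)$.

Let $\Pi=I-\mathbf 1\mathbf 1^\top/J$. Apply this estimate to the $J^2$ directions $\Pi e_i$ and $\Pi(e_i\pm e_j)$ with $i<j$. Polarization gives (ii) with probability at least $1-1/J$.

For (iii), the range of $A$ is distributed as that of $\Pi G$, where $G$ is a standard Gaussian $J\times K$ matrix. An $m\times K$ standard Gaussian matrix has largest singular value at most $\sqrt m+\sqrt K+t$. If $m\ge K$, its smallest singular value is at least $\sqrt m-\sqrt K-t$. Each bound fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).

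Take $t=\sqrt J/10$. The smallest singular value of $\Pi G$ is then at least $\sqrt{J-1}-\sqrt{\eta J}-t$. Any $\lfloor\eta J\rfloor$ rows of $\Pi$ form a contraction of rank at most $\eta J$, so the same rows of $\Pi G$ have norm at most $2\sqrt{\eta J}+t$. For small $\eta$ there are at most $e^{J/400}$ such row sets, and the second bound is less than half the first. A union bound gives (iii) with probability tending to one. ∎

The main step is to show that a matrix close to $A$ has no spare rank with which to create a new positive diagonal.

**Lemma 12.** *Let $A$ be symmetric and satisfy (i) and (iii), with $\sigma\le1$. Let $E,U,V,W$ be $J\times J$ matrices, in each of which the mean of $\psi$ over the entries is at most $\Psi$. Suppose that*
$$\operatorname{rank}\begin{pmatrix}A+E&U\\V&W\end{pmatrix}\le K.$$
*Put $t_i=W_{ii}\mathbb 1\{0<W_{ii}\le1\}$ and $\bar t=J^{-1}\sum_it_i$. Then $\Psi\ge c_0\sigma\bar t$, where $c_0=\min\{\eta/25,1/1200\}$.*

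*Proof.* Suppose that $\Psi<c_0\sigma\bar t$. Put $m=\lceil\bar t/\sigma\rceil$, so that $\sigma m\le2$ and $m-1<\bar t/\sigma$. Draw $i_1,\dots,i_m$ independently, choosing $i$ with probability $t_i/(J\bar t)$.

Keep the first $J$ rows and columns, each scaled by $(\sigma J)^{-1/2}$. From the last $J$, take rows and columns $i_1,\dots,i_m$, allowing repetitions, and scale them by $t_{i_l}^{-1/2}$. The resulting matrix has rank at most $K$. It equals $\operatorname{diag}(A/(\sigma J),I_m)$ plus an error. The error comes from $E,U,V$ and from the off-diagonal positions of the sampled block of $W$.

Call an error entry *large* if its absolute value before scaling exceeds one, and *small* otherwise.

*Large entries of $E$.* Delete each row and column in which the absolute values of these entries sum to more than $\sigma J/16$. This removes at most $16\Psi J/\sigma\le16c_0J$ rows, and at most as many columns. By Schur's test, the remaining large entries form a matrix $R_1$ of operator norm at most $1/16$ after scaling.

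*Large entries of $U$ and $V$.* Delete each of the first $J$ rows that has a large entry in a sampled column of $U$. The expected number of deletions is at most $m\Psi J/\bar t\le2c_0J$. Treat the columns and $V$ in the same way.

*Large entries of $W$.* Their expected number is at most $m(m-1)\Psi/\bar t^{\,2}\le c_0m$. They form a matrix $R_2$ whose rank is at most their number.

*Small entries.* These form a matrix $R_3$. The sampling probabilities cancel the factors $1/t_i$, so
$$\mathbb E\|R_3\|_F^2\le\frac\Psi{\sigma^2}+\frac{2m\Psi}{\sigma\bar t}+\frac{m(m-1)\Psi}{\bar t^{\,2}}\le4c_0m .$$

Add the number of deletions due to $U$ and $V$, divided by $J$, to $(\operatorname{rank}R_2+\|R_3\|_F^2)/m$. This sum has expectation at most $9c_0$, so we can fix a sample on which it is at most $9c_0$. In total, at most $25c_0J\le\eta J$ rows and at most $\eta J$ columns are deleted.

Let $B_0$ be what remains of $\operatorname{diag}(A/(\sigma J),I_m)$. By (iii), applied on both sides, $B_0$ has $K+m$ singular values of size at least $1/4$. Hence $B_0+R_1$ has $K+m$ singular values of size at least $1/8$. On the other hand,
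$$\operatorname{rank}(B_0+R_1+R_3)\le K+\operatorname{rank}R_2\le K+m/2 .$$
The Eckart–Young theorem gives $\|R_3\|_F^2\ge m/128>9c_0m$, a contradiction. ∎

### A.4 Proof of Theorem 2

For $K\ge K_0$, take $J=\lceil K/\eta\rceil$ and the matrix of Lemma 11, enlarging $K_0$ if needed. For $K<K_0$, take $J=K+1$, $A=2\Pi$ and $\sigma=2/J$. In the second case (i)–(iii) hold with different absolute constants, with $\eta$ so small that no deletion is allowed.

In both cases $2J\le N$ if the constant $c$ in the theorem is small enough, and
$$\sigma\asymp(K\log2K)^{-1/2},\qquad\sigma\le1\le\sigma J,\qquad\log J\lesssim\sigma J .$$
For a small absolute constant $c_1$, to be chosen last, put
$$\theta=c_1\min\{1,s\sigma\},\qquad\rho=\min\{1,nJ/N\}.$$
Since $s\rho\ge\min\{s,2J\}$, we have
$$\theta/s\le c_1\rho\sigma.\tag{5}$$
We construct a distribution on which every minimizer has regret at least $\theta/3$.

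**Large weight decay: $\lambda>12\theta/s$.** Take two equally likely contexts and two active objects, with $p_\pm=(\frac12\pm\theta,\frac12\mp\theta)$. At zero scores, (2) gives $g_\pm=\mp\theta h(e_+-e_-)$, where $h\le6/s$ by Lemma 7. Put $u=(P_+-P_-)/2$ and $v=(Q_+-Q_-)/2$. Convexity of the loss gives
$$F(P,Q,b)-F(0,0,0)\ge-2\theta h\langle u,v\rangle+\tfrac\lambda2(\|u\|^2+\|v\|^2).$$
Since $\lambda>2\theta h$, zero is a minimizer and every minimizer has $u=0$. The two contexts then receive the same scores, so the regret is $\theta(d_1-d_2)\ge\theta/3$.

From now on assume $\lambda\le12\theta/s$. Both the contexts and the active objects are indexed by $[J]\times\{+,-\}$, and the contexts are equally likely.

**Step 1: prescribing the gradient.** Let $\beta\in[-H,H]^J$, where $H$ is an absolute constant fixed in Step 2. Give the contexts $(i,\pm)$ the reference scores
$$o^i_{(j,\pm)}=A_{ij}+\beta_j .$$
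For fixed $i$, call the objects $(i,\pm)$ *heavy* and the other active objects *light*. By (ii), heavy objects have $w\asymp J$, light objects have $w\asymp1$, and $Z\asymp J$. Lemma 7 gives
$$\omega_{yj}\gtrsim\begin{cases}\rho/J&\text{if both objects are light},\\1/s&\text{if exactly one is heavy},\\J/s&\text{if both are heavy}.\end{cases}\tag{6}$$
Since $\rho/J\le3/s$, the first bound holds for all pairs.

We seek a distribution $\bar p^{\,i}$ whose gradient at $o^i$ is
$$\bar g^{\,i}_{(j,\pm)}=-\frac{\lambda A_{ij}}{2\sigma J}.$$
Write $\bar p^{\,i}_y=w_y\phi_y$. Then (2) becomes the Laplace equation
$$\sum_j\omega_{yj}(\phi_j-\phi_y)=\bar g^{\,i}_y .$$
All weights are positive and the right side sums to zero. There is therefore a unique solution with $\sum_yw_y\phi_y=1$. It is continuous in $\beta$, and by uniqueness it is constant on each pair of objects.

Let $\bar\phi$ be the mean of $\phi$ over light objects. At an object $y$ where $\phi$ is largest or smallest, all terms on the left have the same sign. Hence
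$$|\bar g^{\,i}_y|\ge(2J-2)\,|\phi_y-\bar\phi|\min_{j\text{ light}}\omega_{yj}.$$
We have $|\bar g^{\,i}_y|\lesssim\lambda/(\sigma J)$ for light $y$, and $|\bar g^{\,i}_y|\lesssim\lambda$ for heavy $y$. By (5) and (6),
$$J(\max\phi-\min\phi)\lesssim\frac\lambda{\rho\sigma}+\lambda s\lesssim c_1 .$$
The $q$-weighted mean of $\phi$ is $1/Z\asymp1/J$. So for $c_1$ small in terms of $H$, the vector $\bar p^{\,i}$ is a distribution and
$$q^i/2\le\bar p^{\,i}\le2q^i,\tag{7}$$
where $q^i$ is the softmax of $o^i$.

**Step 2: equalizing popularity.** If $K<K_0$, take $\beta=0$. Symmetry then makes all active objects equally popular.

Otherwise, put $\nu_j(\beta)=J^{-1}\sum_i\bar p^{\,i}_{(j,+)}$ and $Z_0=\sum_je^{\beta_j}$. The constants in this paragraph do not depend on $H$. By (ii), the normalizer of $o^i$ satisfies $Z^i\asymp Z_0+Je^{\beta_i}$. By (7),
$$\nu_j(\beta)e^{-\beta_j}\asymp\frac1J\sum_i\frac{e^{A_{ij}}}{Z^i}\asymp\frac1{Z_0}.$$
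The upper estimate uses $Z^i\gtrsim Z_0$ and $\sum_ie^{A_{ij}}\lesssim J$. The lower estimate uses Jensen's inequality and $J^{-1}\sum_iZ^i\lesssim Z_0$.

It follows that the continuous map
$$\Phi(\beta)_j=\beta_j-\log\big(\nu_j(\beta)/\nu_1(\beta)\big),$$
defined on $\{\beta\in[-H,H]^J:\beta_1=0\}$, has entries bounded by a constant independent of $H$. Take $H$ to be that constant. Brouwer's theorem gives a fixed point, and there all active objects have probability $1/(2J)$.

**Step 3: the distribution.** Define
$$p_{(i,\pm)}=\bar p^{\,i}\pm\theta\,(e_{(i,+)}-e_{(i,-)}).$$
This leaves $\nu$ unchanged. Heavy objects have $q^i_y\asymp1$, so $p_{(i,\pm)}\ge q^i/4$ for small $c_1$. The two heavy objects have equal scores, so (2) and Lemma 7 give
$$g_{(i,\pm)}=\bar g^{\,i}\mp\theta h_i\,(e_{(i,+)}-e_{(i,-)}),\qquad0<h_i\lesssim1/s.\tag{8}$$

The heavy objects are the two most likely objects under $\bar p^{\,i}$. For $K\ge K_0$ this follows from (7) once $K_0$ is large. For $K<K_0$ it follows from (7) because the ratio of heavy to light weights is $e^2>4$.

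**Step 4: all global minimizers.** Let $A_2$ be the $2J\times2J$ matrix obtained by repeating each row and column of $A$. Put $B=A_2/(2\sigma J)$, which has operator norm one and zero column sums. For any parameters with score matrix $O$, the penalty in (1) satisfies
$$\frac\lambda{4J}(\|P\|_F^2+\|Q\|_F^2)\ge\frac\lambda{2J}\langle B,PQ^\top\rangle=\frac\lambda{2J}\langle B,O\rangle.\tag{9}$$
Equality holds for a balanced singular value factorization of $A_2$. With offsets $\beta$, this factorization produces the reference scores $O^*$. Let $F^*$ be its objective value.

Put $\Delta=O-O^*$. Let $\Delta^\circ$ be $\Delta$ with its rows and columns centered, and let $\Psi$ be the mean of $\psi$ over the entries of $\Delta^\circ$. Decompose
$$\Delta^\circ_{(i,\alpha),(j,\alpha')}=E_{ij}+\alpha'U_{ij}+\alpha V_{ij}+\alpha\alpha'W_{ij}\qquad(\alpha,\alpha'=\pm1).$$
Each block entry is an average of four signed entries of $\Delta^\circ$. By convexity, each block has mean $\psi$ at most $\Psi$.

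Centering removes the offsets, so $A_2+\Delta^\circ$ has rank at most $K$. Taking half-sums and half-differences within pairs turns it into the block matrix of Lemma 12. Thus
$$\bar t\le\Psi/(c_0\sigma).\tag{10}$$

Now expand the loss around $O^*$. In the linear term, the contribution of $\bar g$ in (8) is $-\frac\lambda{2J}\langle B,\Delta\rangle$. By (9), adding the change in the penalty to it gives a nonnegative number. The rest of the linear term is $-\frac{2\theta}J\sum_ih_iW_{ii}$.

By Lemma 10 and (6), the remainder in context $x=(i,\pm)$ is at least a constant times
$$\frac\rho{J^2}\sum_{y,j}\psi(\Delta_{xy}-\Delta_{xj})+\frac1s\,\psi\big(\Delta_{x,(i,+)}-\Delta_{x,(i,-)}\big).$$
By Jensen's inequality, the first term controls the mean of $\psi$ over the centered row. Centering the columns as well increases the overall mean by a factor of at most four. By convexity, the second term averaged over $x=(i,\pm)$ is at least $\psi(W_{ii})/s$. Hence, for absolute constants $c_2,C_2>0$,
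$$F-F^*\ge c_2\rho\Psi+\frac1{sJ}\sum_i\Big(c_2\psi(W_{ii})-C_2\theta\,(W_{ii})_+\Big).$$
For small $c_1$, the summands with $W_{ii}>1$ are nonnegative. Using (5) and (10), and decreasing $c_1$ once more,
$$F-F^*\ge c_2\rho\Psi-\frac{C_2\theta}s\,\bar t\ge\Big(c_2-\frac{C_2c_1}{c_0}\Big)\rho\Psi\ge\frac{c_2}2\rho\Psi .$$

So $F^*$ is the minimum, and every minimizer has $\Delta^\circ=0$. The score vectors of $(i,+)$ and $(i,-)$ then differ by a constant, so they induce the same distribution of rankings. Their average **NDCG** is at most the optimal **NDCG** for $\bar p^{\,i}$.

Each of the two contexts can exceed that value by $\theta(d_1-d_2)$, by using an optimal ranking for $\bar p^{\,i}$ with its preferred heavy object first. Therefore $\operatorname{Reg}\ge\theta/3$. ∎

For the remark after Theorem 2, take $J=N/2$ in Lemma 11 and repeat Steps 1–4. For the unweighted model without offsets, also set $\beta=0$ and omit Step 2, which was needed only to make the penalty weights in (9) uniform.

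### A.5 Proof of Theorem 3

Let $X=Y$, with uniform contexts, and split this set into pairs $\{x,x'\}$. Put
$$p_x=\frac3{4N}\mathbf 1+\frac3{16}e_x+\frac1{16}e_{x'} .$$
A minimizer exists even for $\lambda=0$. Indeed, the loss is coercive in the row-centered scores, and the row-centered score matrices of the model form a closed set.

Fix a minimizer, and let $v^x$ be $o^{(x)}$ minus its mean. Call a pair *resolved* if $v^x_x>v^x_{x'}$ for both of its members.

**A resolved pair has a large score.** Consider overwriting $(P_{x'},Q_{x'},b_{x'})$ with $(P_x,Q_x,b_x)$, or the reverse, each with probability $1/2$. The expected penalty is unchanged. In each context outside the pair, the expectations of $\langle p,o\rangle$ and $Z$ are unchanged. By concavity of $\log Z$, the expected loss there does not increase.

Let $\tilde o^x$ be $o^{(x)}$ with the score of $x'$ raised to that of $x$. The expected total loss of the two contexts in the pair becomes $L_\infty(\tilde o^x,p_x)+L_\infty(\tilde o^{x'},p_{x'})$. By minimality, one member, say $x$, has
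$$L_\infty(\tilde o^x,p_x)\ge L_\infty(o^{(x)},p_x).$$
By convexity, the derivative in coordinate $x'$ at $\tilde o^x$ is nonnegative. So $\tilde o^x$ gives $x'$, and hence $x$, softmax probability at least $1/16$. The original scores give $x$ at least as much. Since $\sum_ye^{v^x_y}\ge N$,
$$v^x_x\ge\log(N/16).\tag{11}$$

**Few scores can be large.** The vectors $v^x$ lie in a subspace $\mathcal V\subset\mathbf 1^\perp$ of dimension $r\le K+1$. Define
$$\Gamma(v)=\log\Big(\frac1N\sum_ye^{v_y}\Big),\qquad T_y=\sup_{v\in\mathcal V}\Big(\frac{v_y}2-\Gamma(v)\Big).$$
On $\mathcal V$, the function $\Gamma$ is convex, nonnegative and grows at least linearly. Also $T_y\ge0$.

We bound the mean $\bar T$ by the shrinking argument that Blum and Kalai (1999) used for universal portfolios. Let $I=\int_{\mathcal V}e^{-\Gamma}$ and $I_y=\int_{\mathcal V}e^{u_y-2\Gamma(u)}du$. The mean of $I_y$ over $y$ equals $I$. Let $\bar u\in\mathcal V$ be the mean of the density $e^{-\Gamma}/I$.

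For $v\in\mathcal V$, substitute $u=(v+u')/2$. Convexity of $\Gamma$ and Jensen's inequality give
$$I_y\ge2^{-r}e^{v_y/2-\Gamma(v)}\int_{\mathcal V}e^{u'_y/2-\Gamma(u')}du'\ge2^{-r}e^{v_y/2-\Gamma(v)}\,Ie^{\bar u_y/2}.$$
Thus $T_y\le r\log2+\log(I_y/I)-\bar u_y/2$. Averaging over $y$ gives $\bar T\le r\log2$.

Let $\bar\Gamma$ be the mean of $\Gamma(v^x)$. Compare the minimizer with the zero parameters and use $v_y\le2T_y+2\Gamma(v)$:
$$\bar\Gamma\le\frac1N\sum_x\frac{3v^x_x+v^x_{x'}}{16}\le\frac{\bar T+\bar\Gamma}2 .$$
Hence $\bar\Gamma\le\bar T$, and
$$\frac1N\sum_x(v^x_x)_+\le4\bar T<3(K+1)\le\tfrac14\log(N/16).$$

By (11), fewer than half of the pairs are resolved. At least a quarter of the contexts therefore miss their best object in first position with probability at least $1/2$. Each miss costs at least $(d_1-d_2)/8$, so $\operatorname{Reg}\ge1/192$. ∎

### A.6 Proof of Proposition 4

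Let $X=Y$, with uniform contexts, and partition this set into $K+1$ nonempty groups. Let $p_x$ be $(1-1/N)e_x$ plus $1/N$ times the uniform distribution on the group of $x$.

The matrix $T=(Np_{xy}-1)_{x,y}$ is symmetric and has zero row and column sums. Its eigenvalues lie in $\{N,N-1,0\}$. The eigenspace for $N$ has dimension $K$ and consists of the centered vectors that are constant on groups.

Let $O^\circ$ be the score matrix with its rows and columns centered, and let $z_1,\dots,z_K$ be its singular values. After completing the square, and up to an additive constant, either **RG** objective is at least
$$\frac{\|O^\circ-T\|_F^2}{2N^2}+\frac\lambda N\sum_\ell z_\ell\ \ge\ \frac{\|T\|_F^2}{2N^2}+\sum_\ell\Big(\frac{z_\ell^2}{2N^2}-\frac{(1-\lambda)z_\ell}N\Big).$$
The smallest value of the right side is attained by the model, with scores equal to $N(1-\lambda)_+$ times the projection onto the top eigenspace. Every minimizer therefore gives equality above, which forces the columns of $O^\circ$ into that eigenspace.

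Contexts in the same group thus have the same scores up to a shift. The vectors $p_x$ in a group sum to the indicator of that group, so the model has **NDCG** at most $k(K+1)/N$. The optimal value is at least $1-1/N$. ∎
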